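# An Area Law for Privacy in Wireless Federated Learning over Free Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the privacy gain of over-the-air gradient aggregation survives when nothing is assumed about the number of antennas at the server. We consider $K$ users placed uniformly at random in a disc or ball of free space. An untrusted server may put any number of antennas, of polynomially bounded total gain, outside a thin guard layer. We show that the answer is governed by the number $N$ of radiating modes, which is proportional to the size of the region's *boundary* in wavelengths.

When $K$ exceeds $N$ by a polylogarithmic factor, the root-mean-square leakage of standard analog aggregation against the worst array is asymptotically $\sqrt{N/K}$, rather than $1/\sqrt K$, times that of orthogonal transmission. In the same regime, a keyless linear scheme restores the $1/\sqrt K$ law for every user at constant SNR. It uses three (disc) or four (ball) channel uses per coordinate, and as many far-field receive antennas. When $K\le(1-\eta)N$, no keyless protocol between the users and the server, even a nonlinear and interactive one, improves on the error rate of orthogonal transmission. This converse assumes that the server's gain may exceed its declared gain by a factor of order $K$, and that the squared leakage is at most a quarter of the model dimension.

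## 1 Introduction

In federated learning (FL) [1], a parameter server (PS) trains a model from gradients that users compute on their own data. Since gradients reveal information about the data, users who do not trust the PS perturb them to obtain local differential privacy (LDP). If the PS sees each perturbed gradient separately, the variance of their average is $K$ times larger than a trusted curator would need.

Seif, Tandon and Li [2] observed that a wireless channel can remove this loss. When all users transmit at once, a single-antenna PS receives only the sum of their signals. Each user is then protected by the noise of all the others, and the leakage falls as $1/\sqrt K$. Later work combined this effect with power control [3], user sampling [4] and anonymity [5].

This guarantee depends on the hardware of the party that is not trusted. Liu, Yan and Zhang [6] showed that a multi-antenna PS learns more by using separate combiners for aggregation and for inference, and they designed transceivers for a given array with known channels; see also [7]. Nordlund et al. [8] studied cooperating eavesdroppers and countered them with correlated noise drawn from a seed shared by the users. However, a receiving antenna is passive, so users cannot count the antennas that listen to them. In the usual independent-fading model, sufficiently many antennas separate all the users.

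Physical channels are more constrained. A bounded region radiates essentially finitely many modes [9], a fact that Franceschetti, Migliore and Minero [10] used to bound the capacity of wireless networks. This leads to the question of this paper: *Does superposition give any privacy against a server whose array is limited only by its location, its sensitivity and the wave equation? If so, how many users are needed?*

**Main Contributions**: We study randomly placed users in a ball of $\mathbb R^D$, $D\in\{2,3\}$, that contains no scatterers and radiates $N$ modes. The following statements hold with high probability when $K$ and the gain of the PS are polynomial in the radius.

1. For $K\ge N\operatorname{polylog}N$ and artificial noise of constant power, the scheme of [2], with circular noise, behaves against the worst array as if there were $K/N$ users (Theorem 1).
2. For $K\ge N\operatorname{polylog}N$, splitting each gradient into $D+1$ shares, aligned at $D+1$ far-field antennas, gives every user the protection of all $K$ users. Up to an additive channel-noise term, the error is $1+o(1)$ times that of a trusted curator's Gaussian mechanism (Theorem 2).
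3. For $K\le(1-\eta)N$, every keyless protocol in which users communicate only with the PS has the error rate of orthogonal transmission (Theorem 3). This needs the conditions on gain and leakage stated in the abstract. It also lets the PS falsify its broadcasts; a larger gain removes this need.

Together these locate, up to logarithmic factors, the number of users at which strongly convex FL passes from the local rate to the central rate (Theorem 4). To our knowledge, this threshold is new.

The mode count is classical [9], [10]. Additive splitting comes from anonymous summation [11], and artificial noise that the intended combiner cancels goes back to [12]. Our sampling argument follows the method of Chardon, Cohen and Daudet [13]. At a fixed frequency, they showed that the constant governing uniform sampling of wave fields grows superlinearly in the number of modes. We need a nearly linear bound, uniform in the radius, for the modes that reach the outside. The main new tool is a rigidity inequality: if $D+1$ wave fields nearly agree after demodulation in $D+1$ directions, then the demodulated fields are nearly constant.

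## 2 System Model & Problem Statement

*Wireless Channel Model*: Lengths are measured in units of (wavelength)$/2\pi$. Let $B\subset\mathbb R^D$ be the ball of radius $R\ge2$, and let $B^+$ be the concentric ball of radius $R+2R^{1/3}$. The *placement* $p_1,\dots,p_K$ of the users is i.i.d. uniform in $B$ and fixed over time. Users are isotropic point sources of a narrowband scalar wave and do not scatter each other's signals.

All receiving antennas and scatterers lie outside $B^+$. By reciprocity, the channel coefficient from a point $p$ to a given antenna, as a function of $p$, then belongs to
$$\mathcal H=\{u\in L^2(B^+):\ \Delta u+u=0\}.$$
For a scalar or vector function $f$, we write $\|f\|^2$, $\|f\|_+^2$ and $\|f\|_K^2$ for the averages of $|f|^2$ over $B$, over $B^+$ and over $p_1,\dots,p_K$.

An *array* is a vector $h\in\mathcal H^M$, with $M$ arbitrary, and its *gain* is $\|h\|_+^2$. In each channel use the PS receives
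$$y=\sum_{k=1}^K h(p_k)\,x_k+\mathbf n .\tag{1}$$
The noise $\mathbf n$ is *standard*, meaning that its real and imaginary parts are i.i.d. $\mathcal N(0,1)$. Each user has average power at most $P$.

Some antennas are *declared*, and the protocol uses only these. Except in the converse, there are $m=D+1$ declared antennas in the far field, with coefficients $e^{i\theta_j\cdot p}$. Here $\theta_1,\dots,\theta_m$ are fixed, affinely independent unit vectors; in the plane, any three distinct directions will do. Each user knows its own $m$ phases. The other antennas are unknown to the users. The PS may choose them after seeing the placement, and it knows all channels. We assume only that the whole array has gain at most $\Lambda$.

We use the notation
$$N=\begin{cases}2R,&D=2,\\ R^2,&D=3,\end{cases}\qquad \tau=\frac1{KR^2(1+\Lambda P)},\qquad \ell=\log\frac1\tau,\qquad \Gamma=C_0N\ell^{16}.$$
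The constant $C_0\ge 1$ is fixed in Lemma 2. Constants $C$ depend only on $D$ and the $\theta_j$, and constants $C_\eta$ may also depend on $\eta\in(0,1)$.

*Federated Learning Problem*: The dataset $\mathcal D_k$ of user $k$ defines a loss $f_k$ on a closed convex set $\mathcal W\subset\mathbb R^d$. The goal is to minimize $F=\frac1K\sum_kf_k$. In each iteration the PS broadcasts a model $w\in\mathcal W$, and user $k$ computes $g_k=\nabla f_k(w)$, where $|g_k|\le L$ for every dataset. The PS then estimates $\bar g=\frac1K\sum_kg_k$.

Protocols are *keyless*. Users have independent private randomness and may use public randomness, but they share no secrets and hear only the broadcasts of the PS.

We measure leakage by Gaussian differential privacy [14]. Two distributions are *$\mu$-close* if testing between them is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$.

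**Definition 1.** The *leakage* $\mu_k$ of user $k$ is the least $\mu$ such that any two values of $\mathcal D_k$, with the other datasets fixed arbitrarily, give $\mu$-close views at the PS. A protocol is *$(\mu,\Lambda)$-private* if $\max_k\mu_k\le\mu$ for every array of gain at most $\Lambda$ that contains the declared antennas, and for every broadcast strategy of the PS.

Leakage $\mu$ implies $(\epsilon,\delta)$-LDP in the sense of [2], with $\epsilon=\mu\sqrt{2\log(1.25/\delta)}$, whenever $\epsilon<1$. It also bounds the Kullback–Leibler divergence by $\mu^2/2$. Under adaptive composition, squared leakages add [14].

**Problem Statement.** With leakage $\mu$, the Gaussian mechanism estimates $\bar g$ with mean squared error $4dL^2/(K^2\mu^2)$ at a trusted curator. Under orthogonal transmission its error is $4dL^2/(K\mu^2)$. We ask which of these rates a $(\mu,\Lambda)$-private protocol can reach.

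## 3 Main Results & Discussions

In this Section, we describe two transmission schemes and analyze their leakage. We then give a converse for all protocols, and derive the consequences for training.

### 3.1 FL Transmission Schemes over Free Space

Let $z_{k,0},\dots,z_{k,m}\in\mathbb C^d$ be independent standard Gaussian vectors, drawn privately by user $k$ in each iteration.

The *one-slot scheme* is the scheme of [2] with circularly symmetric artificial noise. User $k$ sends
$$x_k=c\,e^{-i\theta_1\cdot p_k}\,(g_k+s\,z_{k,0}),\qquad c^2(L^2/d+2s^2)\le P.\tag{2}$$
If $x_k$ were observed alone and without channel noise, its leakage would be $\mu_{\rm orth}=2L/s$.

The *split scheme* uses $m$ slots of $d$ channel uses each. Let $\bar z_k=\frac1m\sum_{j=1}^mz_{k,j}$. In slot $j$, user $k$ sends
$$x_{k,j}=c\,e^{-i\theta_j\cdot p_k}\Big[g_k+\underbrace{s\,z_{k,0}}_{\text{privacy noise}}+\underbrace{s\sqrt\beta\,(z_{k,j}-\bar z_k)}_{\text{mask}}\Big],\qquad c^2=\frac{P}{L^2/d+2s^2(1+\beta)}.\tag{3}$$
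Let $y_j$ be the output of declared antenna $j$ in slot $j$. The PS forms $\hat g=\frac1{mKc}\operatorname{Re}\sum_jy_j$. The masks of each user sum to zero, so $\hat g$ is unbiased, and
$$\mathbb E|\hat g-\bar g|^2=\frac{ds^2}K+\frac d{mK^2c^2}\le\frac{ds^2}K\Big(1+\frac{1+\beta}{KP}\Big)+\frac{L^2}{K^2P}.\tag{4}$$

### 3.2 Local Differential Privacy Analysis

In both schemes the $d$ coordinates are observed independently. As a function of one coordinate $g$ of $g_k$, the view has the form $\text{const}+bg+Az$, where $z$ is standard and collects all the noise. The leakage is the largest Mahalanobis distance between two such views, so
$$\mu_k^2=4L^2\,b^*(AA^*)^{-1}b=4L^2\sup_{a\neq 0}\frac{|a^Tb|^2}{|a^TA|^2}.\tag{5}$$
A combining vector $a$ produces the function $a^Th\in\mathcal H$. We therefore need inequalities that hold on all of $\mathcal H$.

**Lemma 1.**

*(a) Every $u\in\mathcal H$ satisfies $\sup_B|u|^2\le CN\ell^6(\|u\|^2+\tau\|u\|_+^2)$.*

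*(b) There is a subspace of $\mathcal H$ of dimension at most $(1+C\ell^2R^{-2/3})^2N$ that contains, for each $u\in\mathcal H$, a function $u'$ with $\sup_B|u-u'|^2\le CN\tau\|u\|_+^2$.*

*(c) If $R\ge C_\eta$, there is an array $\psi$ of at least $(1-\eta)N$ antennas such that $|\psi(p)|\le1$ on $B^+$ and $\|a^T\psi\|^2\ge|a|^2/(C_\eta N)$ for all $a$.*

For $\mathbf u=(u_1,\dots,u_m)\in\mathcal H^m$, define the demodulated fields, their mean and their disagreement by
$$v_j=e^{-i\theta_j\cdot p}u_j,\qquad \bar v=\frac1m\sum_jv_j,\qquad \tilde v=(v_j-\bar v)_{j=1}^m.$$

**Lemma 2.** *Let $C_0$ be a large enough constant, and suppose that $K\ge\Gamma\ell$. With probability at least $1-1/K$, the following hold for all $u\in\mathcal H$, $\mathbf u\in\mathcal H^m$ and $p,p'\in B$:*
$$\|u\|^2\le2\big(\|u\|_K^2+\tau\|u\|_+^2\big),\tag{6}$$
$$|u(p)|^2\le\Gamma\big(\|u\|_K^2+\tau\|u\|_+^2\big),\tag{7}$$
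$$m^2|\bar v(p)-\bar v(p')|^2\le\Gamma\big(\|\tilde v\|_K^2+\tau\|\mathbf u\|_+^2\big).\tag{8}$$

The lemmas are proved in Appendices I and II. We call a placement *regular* if $K\ge\Gamma\ell$ and (6)–(8) hold.

**Theorem 1.** *The one-slot scheme has the following properties.*

*(a) For every placement and every array of gain at most $\Lambda$,*
$$\sum_k\mu_k^2\le(1+C\ell^2R^{-2/3})^2\,N\mu_{\rm orth}^2 .$$

*(b) For a regular placement and every such array, $\mu_k^2\le(\Gamma/K)\,\mu_{\rm orth}^2$ for all $k$.*

*(c) For a regular placement and $R\ge C_\eta$, there are undeclared antennas of total gain at most $1$ for which*
$$\sum_k\mu_k^2\ge(1-\eta)\Big(1-\frac{C_\eta N}{Kc^2s^2}\Big)N\mu_{\rm orth}^2 .$$

*Proof.* Let $H$ have columns $h(p_k)e^{-i\theta_1\cdot p_k}$, and let $G=c^2s^2H^*H$. By (5),
$$\sum_k\mu_k^2=\mu_{\rm orth}^2\operatorname{tr}\big[G(I+G)^{-1}\big].\tag{9}$$

(a) Apply Lemma 1(b) to each antenna. This gives $H=H'+H''$, where the rank of $H'$ is at most the dimension $N'$ of the subspace, and $\|H''\|_F^2\le CKN\tau\Lambda$. By the Eckart–Young theorem, the eigenvalues of $G$ after the $N'$ largest sum to at most $CPKN\tau\Lambda\le C$. The trace in (9) is therefore at most $N'+C$. The additive constant is absorbed because $N\ell^2R^{-2/3}\ge1$.

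(b) With $u=a^Th$, the ratio in (5) equals
$$\frac{c^2|u(p_k)|^2}{c^2s^2K\|u\|_K^2+|a|^2}.$$
We have $c^2s^2K\tau\|u\|_+^2\le PK\tau\Lambda|a|^2\le|a|^2$. By (7), the ratio is at most $\Gamma/(Ks^2)$.

(c) Take $h=\psi$ from Lemma 1(c). Adding the declared antennas can only increase the leakage. Since $\tau\le1/(KN)$ and $K\ge R$ is large, (6) gives $\|a^T\psi\|_K^2\ge|a|^2/(C_\eta N)$. Hence $G$ has at least $(1-\eta)N$ eigenvalues that are at least $c^2s^2K/(C_\eta N)$. The claim follows from (9). ∎

**Remark 1.** Let $R\to\infty$ with $K\ge\Gamma\ell$, with $K$, $P$ and $\Lambda\ge m+1$ polynomially bounded in $R$, and with $c^2s^2$ bounded below. Against the worst array, the root-mean-square leakage is then $(1+o(1))\sqrt{N/K}\,\mu_{\rm orth}$. The attacking antennas need no more total gain than one declared antenna.

The next Theorem shows that the masks remove the factor $N$.

**Theorem 2.** *Let the placement be regular, and put $\zeta=\sqrt{\Gamma/(KP)}$. With $\beta=\Gamma/\zeta$ and $s^2=4L^2(1+\zeta)/(K\mu^2)$, one iteration of the split scheme is $(\mu,\Lambda)$-private, and*
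$$\mathbb E|\hat g-\bar g|^2\le(1+\zeta)^3\,\frac{4dL^2}{K^2\mu^2}+\frac{L^2}{K^2P}.\tag{10}$$

*Proof.* Let $a=(a_1,\dots,a_m)$ consist of one combining vector per slot, and put $u_j=a_j^Th$. Then $\|\mathbf u\|_+^2\le\Lambda|a|^2$.

In the combined signal, $g_l$ has coefficient $cm\bar v(p_l)$, and $z_{l,0}$ has coefficient $csm\bar v(p_l)$. For $j\ge1$, $z_{l,j}$ has coefficient $cs\sqrt\beta\,\tilde v_j(p_l)$. Hence $|a^Tb|=cm|\bar v(p_k)|$, and
$$|a^TA|^2=c^2s^2K\big(m^2\|\bar v\|_K^2+\beta\|\tilde v\|_K^2\big)+|a|^2\ \ge\ c^2s^2K\big(m^2\|\bar v\|_K^2+\beta E^2\big),$$
where $E^2=\|\tilde v\|_K^2+\tau\|\mathbf u\|_+^2$. The inequality uses $c^2s^2\beta\le P$ and $PK\tau\Lambda\le1$.

By (8), $m|\bar v(p_k)|\le m|\bar v(p_l)|+\sqrt\Gamma E$ for every $l$. Averaging over $l$ and applying the Cauchy–Schwarz inequality gives
$$m^2|\bar v(p_k)|^2\le\big(m\|\bar v\|_K+\sqrt\Gamma E\big)^2\le\Big(1+\frac\Gamma\beta\Big)\big(m^2\|\bar v\|_K^2+\beta E^2\big).$$
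By (5), $\mu_k^2\le4L^2(1+\zeta)/(Ks^2)=\mu^2$, whatever model was broadcast. Finally, $(1+\beta)/(KP)\le\zeta^2+\zeta$, so (4) gives (10). ∎

**Remark 2.** Since $K\ge\Gamma\ell$, we have $\zeta\le(\ell P)^{-1/2}$, which vanishes as $K\to\infty$ at any fixed power. The guarantee covers every user, including those at the boundary. The number of antennas does not appear in it, and their total gain appears only through $\log\Lambda$.

### 3.3 A Converse for All Protocols

We next show that fewer than $N$ users cannot obtain this gain. In this subsection the declared antennas form *any* array $h_0$ with $\sup_{B^+}|h_0|^2\le\Lambda_0$. Encoders and transmit powers are arbitrary, and the protocol may have any finite number of rounds.

**Theorem 3.** *Let $R\ge C_\eta$ and $K\le(1-\eta)N$. With probability at least $1-C_\eta/K$, the placement has the following property. If $\mu^2\le d/4$ and $\Lambda\ge C_\eta K\Lambda_0$, then every keyless $(\mu,\Lambda)$-private protocol for estimating the mean of inputs $|g_k|\le L$ satisfies*
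$$\sup_{g_1,\dots,g_K}\mathbb E|\hat g-\bar g|^2\ge\frac{L^2}{C_\eta}\min\Big\{1,\frac d{K\mu^2}\Big\}.\tag{11}$$
*If the protocol has $n$ channel uses and $\Lambda\ge C_\eta\Lambda_0(K+nd^2/\mu^4)$, then (11) holds even when privacy is required only against a PS that follows the protocol.*

Theorem 3 is proved in Appendix III.

### 3.4 Convergence Rate of Private FL

We now run the split scheme for $T$ iterations, with leakage $\mu/\sqrt T$ in each. The PS takes $w_{t+1}$ to be the projection of $w_t-\frac2{\lambda(t+1)}\hat g_t$ onto $\mathcal W$. It outputs $\hat w=\frac2{T(T+1)}\sum_{t=1}^Tt\,w_t$.

**Theorem 4.** *Suppose that $F$ is $\lambda$-strongly convex with minimizer $w^*\in\mathcal W$.*

*(a) For a regular placement, the whole training process is $(\mu,\Lambda)$-private, and*
$$\mathbb E F(\hat w)-F(w^*)\le\frac{2L^2}\lambda\left[\frac1T\Big(1+\frac1{K^2P}\Big)+(1+\zeta)^3\frac{4d}{K^2\mu^2}\right].$$

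*(b) Under the hypotheses of Theorem 3, and with $\mathcal W$ the ball of radius $L/(2\lambda)$, every keyless $(\mu,\Lambda)$-private training protocol has, for some quadratic losses,*
$$\mathbb E F(\hat w)-F(w^*)\ge\frac{L^2}{C_\eta\lambda}\min\Big\{1,\frac d{K\mu^2}\Big\}.$$

*Proof.* (a) Privacy follows from Theorem 2 by composition. For unbiased gradient estimates with second moment at most $G_0^2$, this step size and averaging give excess loss at most $2G_0^2/(\lambda(T+1))$ [15]. We take $G_0^2$ to be $L^2$ plus the right side of (10), with $\mu^2/T$ in place of $\mu^2$.

(b) Let $f_k(w)=\frac\lambda2|w-o_k|^2$ with $o_k\in\mathcal W$. The gradients have norm at most $L$ on $\mathcal W$, and $F(w)-F(w^*)=\frac\lambda2|w-\frac1K\sum_ko_k|^2$. Apply Theorem 3 to the inputs $o_k$. ∎

For large $T$, part (a) is the rate of noisy gradient descent at a trusted curator [16].

## 4 Scaling Examples

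At a fixed user density, $K$ grows like $R^D$ and $N$ like $R^{D-1}$, so large networks are above the threshold. The root-mean-square leakage of the one-slot scheme then decays as $K^{-1/4}$ in the plane and as $K^{-1/6}$ in space. With the same noise level $s$, the split scheme has leakage of order $K^{-1/2}$ in both cases.

At 900 MHz, a disc of radius 100 m with planar propagation has $N\approx3800$, and a ball of radius 1 m has $N\approx360$. These figures only indicate the scale of the threshold. We have not optimized the constants or the power of $\ell$, and Theorem 2 is not a numerical guarantee at these sizes.

## 5 Conclusion & Future Directions

For randomly placed users in free space, privacy by superposition does not require trust in the number of antennas at the server. It requires that the users outnumber the modes of the region's boundary. A polylogarithmic factor above that count, central accuracy is achievable without keys. A constant fraction below it, a sufficiently sensitive server forces the local rate.

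Several questions remain open. We do not know whether $(1+\eta)N$ users suffice, or whether central accuracy is possible with a single declared antenna. Our proofs also do not cover scatterers among the users, phase errors, or users confined to a plane in three-dimensional space.

## Appendix I: Proof of Lemma 1

We use the following facts on Bessel functions [17]. Lommel's formula states that
$$I_\nu(r):=\int_0^rJ_\nu(x)^2x\,dx=\tfrac12\big[r^2J_\nu'(r)^2+(r^2-\nu^2)J_\nu(r)^2\big].\tag{12}$$
The function $f=\sqrt r\,J_\nu$ solves $f''+qf=0$, where $q=1-(\nu^2-\frac14)/r^2$, and $f^2+f'^2\to2/\pi$ as $r\to\infty$. Both $J_\nu$ and $J'_\nu$ are positive on $(0,\nu)$. Since $I_\nu\ge0$, (12) then gives
$$J'_\nu(r)/J_\nu(r)\ge\sqrt{\nu^2-r^2}\,/\,r\qquad(0<r<\nu).\tag{13}$$

**Part (a).** Each $p\in B$ lies on the boundary of a ball $B'\subset B$ of radius $\rho=(R+|p|)/2\ge1$. Put $\delta=\rho^{1/3}$. The ball concentric with $B'$ of radius $\rho+2\delta$ lies in $B^+$. In polar coordinates about its center,
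$$u=\sum_\nu u_\nu,\qquad u_\nu=r^{1-D/2}J_\nu(r)Y_\nu(\omega),\qquad\nu=\tfrac D2-1,\ \tfrac D2,\ \dots$$
Here $Y_\nu$ is a spherical harmonic of degree $\nu+1-D/2$. The space of these harmonics has dimension $\kappa_\nu\le2$ if $D=2$, and $\kappa_\nu=2\nu$ if $D=3$.

The $u_\nu$ are orthogonal on concentric balls, and $\sup|Y_\nu|^2$ is at most $\kappa_\nu$ times the mean of $|Y_\nu|^2$. Therefore, for $0<r_1\le\rho+2\delta$,
$$|u_\nu(p)|^2\le W_\nu(r_1)\int_{r<r_1}|u_\nu|^2,\qquad W_\nu(r_1)=\kappa_\nu\rho^{2-D}\frac{J_\nu(\rho)^2}{I_\nu(r_1)}.\tag{14}$$
Write $\nu=\rho+\sigma\delta$ and $\sigma_0=4\ell^2\ge4$. We sum the weights over three ranges.

*Range $\sigma\le-1$.* By (12), $J_\nu(\rho)^2/I_\nu(\rho)\le2/(\rho(\rho-\nu))$. Also $\kappa_\nu\rho^{2-D}\le2$ and $\rho-\nu\ge1$. Hence $\sum W_\nu(\rho)\le C(1+\log\rho)/\rho\le C\ell/\rho$.

*Range $-1<\sigma\le\sigma_0$.* Let $\varepsilon=\delta/(2\sigma_0)\le\rho/8$. On $[\rho-\varepsilon,\rho]$ we have $|r-\nu|\le2\delta\sigma_0$ and $r+\nu\le2\rho\sigma_0$. Since $\rho=\delta^3$, it follows that $|q|\le C\sigma_0^2/\delta^2\le C/\varepsilon^2$. The Sobolev inequality on this interval gives
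$$f(\rho)^2\le C\Big(\varepsilon^{-1}\!\int f^2+\varepsilon^3\!\int f''^2\Big)\le C\varepsilon^{-1}I_\nu(\rho).$$
As $\kappa_\nu\rho^{2-D}\le C\sigma_0$, we get $W_\nu(\rho)\le C\sigma_0^2/(\rho\delta)$. The range contains at most $C\delta\sigma_0$ indices, so $\sum W_\nu(\rho)\le C\ell^6/\rho$.

*Range $\sigma>\sigma_0$.* For $r\in[\rho,\rho+2\delta]$ we have $\nu-r\ge\sigma\delta/2$ and $r\le3\rho$. Thus
$$\frac{\nu^2-r^2}{r^2}\ge\frac{2(\nu-r)}r\ge\frac{\sigma}{3\delta^2}.$$
By (13), $J_\nu(r)^2\ge e^{\sqrt\sigma}J_\nu(\rho)^2$ on $[\rho+\delta,\rho+2\delta]$. Hence $W_\nu(\rho+2\delta)\le C\sigma e^{-\sqrt\sigma}/(\rho\delta)$. The values of $\sigma$ are spaced $1/\delta$ apart, so
$$\sum_{\sigma>\sigma_0}W_\nu(\rho+2\delta)\le Ce^{-\sqrt{\sigma_0}/2}/\rho=C\tau/\rho.\tag{15}$$

By (14), orthogonality and the Cauchy–Schwarz inequality,
$$|u(p)|^2\le\frac C\rho\Big(\ell^6\int_B|u|^2+\tau\int_{B^+}|u|^2\Big).$$
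Since $|B^+|/\rho\le CN$, this proves (a).

**Part (b).** Expand about the center of $B$, with $\rho=R$, and let $u'$ be the sum of the terms with $\sigma\le\sigma_0$. Summing $\kappa_\nu$ over $\nu\le R+4\ell^2R^{1/3}$ gives the stated dimension. For $\sigma>\sigma_0$, (13) shows that $r^{1-D/2}J_\nu(r)$ increases on $(0,R]$. For these indices, (14) therefore holds at every $p\in B$. Then (15) gives $|u(p)-u'(p)|^2\le CN\tau\|u\|_+^2$.

**Part (c).** Let the entries of $\psi$ be $J_\nu(r)Y(\omega)$ if $D=2$, and $\sqrt{\pi/(2r)}\,J_\nu(r)Y(\omega)$ if $D=3$. Here $\nu\le(1-\eta/3)R$, and $Y$ runs over a basis of the corresponding harmonics that is orthonormal for the uniform probability measure. For large $R$ there are at least $(1-\eta)N$ entries. By the addition theorem, the squared moduli summed over *all* $\nu$ equal $1$, so $|\psi|\le1$.

The entries are orthogonal on $B$, and each has squared norm at least $I_\nu(R)/R^D$. It remains to show that $I_\nu(R)\ge R/C_\eta$. By (12), it suffices to prove that
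$$R\big(J_\nu(R)^2+J'_\nu(R)^2\big)\ge1/C_\eta .$$
For $\nu=0$ the left side tends to $2/\pi$. For $\nu\ge\frac12$, the function $q$ is nondecreasing, and $q(R)\ge\eta/3$. The function $f^2+f'^2/q$ has derivative $-q'f'^2/q^2\le0$ on $[R,\infty)$ and tends to $2/\pi$. Its value at $R$ is therefore at least $2/\pi$. Since $f'=\sqrt r\,(J'_\nu+J_\nu/(2r))$, the claim follows. ∎

## Appendix II: Proof of Lemma 2

Write $\|\mathbf u\|_*^2=\|\tilde v\|^2+\tau\|\mathbf u\|_+^2$.

**Step 1: a derivative bound.** We show that
$$\|\nabla\tilde v_j\|^2\le C\ell^{10}\|\mathbf u\|_*^2 .\tag{16}$$
For $o\in B$, the unit ball $B(o,1)$ lies in $B^+$. Put $M_o^2=\int_{B(o,1)}|\mathbf u|^2$. Each function $u_j(p)e^x$ is harmonic in $(p,x)\in\mathbb R^{D+1}$. The derivative estimates for harmonic functions [18, §2.2] and Leibniz's rule give
$$|\partial^\alpha\tilde v_j|\le C^{|\alpha|+1}|\alpha|!\,M_o\quad\text{on }B(o,\tfrac12).$$
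Let $Q$ be the Taylor polynomial of $\tilde v_j$ at $o$ of degree $\lceil\ell\rceil$. For a small constant $r_0$, Taylor's theorem bounds $|\tilde v_j-Q|$ and $|\nabla(\tilde v_j-Q)|$ by $Ce^{-\ell}M_o=C\tau M_o$ on $B(o,r_0)$.

The set $U=B\cap B(o,r_0)$ is convex and contains a ball of radius $r_0/2$. Markov's inequality for convex bodies [19] therefore gives $\sup_U|\nabla Q|\le C\ell^2\sup_U|Q|$. Shrink $U$ by a factor $C\ell^2$ towards a maximum point of $|Q|$. On the resulting set $|Q|\ge\frac12\sup_U|Q|$, so $\sup_U|Q|^2\le C\ell^{2D}\int_U|Q|^2$. Since $4+2D\le10$, we obtain
$$\int_U|\nabla\tilde v_j|^2\le C\ell^{10}\Big(\int_U|\tilde v_j|^2+\tau M_o^2\Big).$$
Sum over a maximal $r_0$-separated set of centers $o\in B$. The sets $U$ cover $B$, and the unit balls have bounded overlap. This proves (16).

**Step 2: rigidity.** The Helmholtz equation for $u_j$ reads $\Delta v_j+2i\theta_j\cdot\nabla v_j=0$. By affine independence, there are $b_j\in\mathbb R^D$ with $\sum_jb_j=0$ and $\sum_jb_j\theta_j^T=I$. Multiply the $j$-th equation by $b_j$, substitute $v_j=\bar v+\tilde v_j$, and sum over $j$. The term $\Delta\bar v$ cancels, leaving
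$$2i\nabla\bar v=-\sum_jb_j\operatorname{div}\big(\nabla\tilde v_j+2i\theta_j\tilde v_j\big).\tag{17}$$

Let $v_0$ be the mean of $\bar v$ over $B$. Bogovskii's theorem [20, Theorem III.3.1] states that every $\varphi\in L^2(B)$ of mean zero equals $\operatorname{div}V$ for some $V\in H_0^1(B)^D$ with $\|\nabla V\|\le C\|\varphi\|$. By scaling, $C$ does not depend on $R$. Take $\varphi$ to be the complex conjugate of $\bar v-v_0$. We integrate by parts, insert (17), and integrate by parts again:
$$\|\bar v-v_0\|^2=-\frac1{|B|}\int_B\nabla\bar v\cdot V\le C\|\bar v-v_0\|\sum_j\big(\|\nabla\tilde v_j\|+\|\tilde v_j\|\big).$$
With (16), this gives $\|v_j-v_0\|^2\le C\ell^{10}\|\mathbf u\|_*^2$ for each $j$.

The function $u_j-v_0e^{i\theta_j\cdot p}$ lies in $\mathcal H$ and has modulus $|v_j-v_0|$. Its norm $\|\cdot\|_+$ is at most $C\|\mathbf u\|_+$, because $|B^+|\le27|B|$. Lemma 1(a) now gives, for all $p\in B$,
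$$m|\bar v(p)-v_0|^2+|\tilde v(p)|^2=\sum_j|v_j(p)-v_0|^2\le CN\ell^{16}\|\mathbf u\|_*^2.\tag{18}$$

**Step 3: sampling.** We use Oliveira's inequality [21, Lemma 1 and the remark after it]. Let $Y_1,\dots,Y_K$ be i.i.d. in a separable Hilbert space, with $|Y_1|^2\le\Theta$ and $\|\mathbb EY_1Y_1^*\|_{\rm op}\le1$. Then
$$\Pr\Big(\Big\|\frac1K\sum_kY_kY_k^*-\mathbb EY_1Y_1^*\Big\|_{\rm op}\ge x\Big)\le4K^2\exp\Big(-\frac{Kx^2}{\Theta(16+8x)}\Big).$$

Equip $\mathcal H^m$ with the Hilbert norm $\|\cdot\|_*$. For fixed $j$, let $Y_k$ represent the functional $\mathbf u\mapsto\tilde v_j(p_k)$. By (18) we may take $\Theta=CN\ell^{16}$. The second hypothesis holds because $\|\tilde v_j\|\le\|\mathbf u\|_*$.

Take $x=1/(2m)$ and sum over $j$. Outside the $m$ exceptional events, $\|\tilde v\|_K^2\ge\|\tilde v\|^2-\frac12\|\mathbf u\|_*^2$ for all $\mathbf u$. Equivalently,
$$\|\mathbf u\|_*^2\le2\big(\|\tilde v\|_K^2+\tau\|\mathbf u\|_+^2\big).$$
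Together with (18), this gives (8) for large $C_0$.

The same argument applies to $\mathcal H$ with squared norm $\|u\|^2+\tau\|u\|_+^2$ and the functionals $u\mapsto u(p_k)$, with Lemma 1(a) in place of (18). It gives (6) and (7).

The total failure probability is at most $4(m+1)K^2\exp(-K/(CN\ell^{16}))$. Since $K\ge C_0N\ell^{17}$ and $\ell\ge\log(4K)$, this is at most $1/K$ for large $C_0$. ∎

## Appendix III: Proof of Theorem 3

**Step 1: a constant fraction of the users can be isolated.** Apply Lemma 1(c) with $\eta/4$, and let $\mathcal V$ be the span of the entries of $\psi$. Then $\dim\mathcal V\ge(1-\eta/4)N$. There is also a constant $A_\eta$ such that $\sup_{B^+}|u|^2\le A_\eta N\|u\|^2$ on $\mathcal V$.

For a finite set $X\subset B$, define
$$\Omega(X)=\big\{p\in B:\ \text{some }u\in\mathcal V\text{ has }u|_X=0,\ u(p)=1,\ \|u\|_+^2\le8A_\eta/\eta\big\}.$$
This set shrinks as $X$ grows. Let $\operatorname{vol}$ denote volume divided by $|B|$. We claim that
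$$\operatorname{vol}\Omega(X)\ge\frac\eta{8A_\eta}\qquad\text{whenever }|X|\le(1-\eta/2)N.\tag{19}$$
The functions in $\mathcal V$ that vanish on $X$ form a space of dimension at least $\eta N/4$. Let $\chi(p)$ be the maximum of $|u(p)|^2/\|u\|^2$ on this space. Expanding in an orthonormal basis shows that the mean of $\chi$ over $B$ equals the dimension. Also $\chi\le A_\eta N$. Hence $\chi\ge\eta N/8$ on a set of relative volume at least $\eta/(8A_\eta)$. This set lies in $\Omega(X)$, which proves (19).

To pass from volume to users, we use a leave-one-out variance bound in the style of [22]. Extend the placement by further i.i.d. points, and put $\alpha_r=\mathbb E\operatorname{vol}\Omega(\{p_1,\dots,p_r\})$. This sequence is nonincreasing and lies in $[0,1]$. Hence some $K'$ with $\max(K,2)\le K'\le(1-\eta/2)N$ satisfies $\alpha_{K'-2}-\alpha_{K'-1}\le C/(\eta N)$.

Let $X_k=\{p_l:l\le K',\ l\ne k\}$ and
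$$U_k=\mathbf 1\{p_k\in\Omega(X_k)\}-\operatorname{vol}\Omega(X_k).$$
For $l\neq k$, define $U_k^l$ in the same way with $p_l$ also removed. The variable $U_l$ has mean zero given the points other than $p_l$, and $U_k^l$ does not depend on $p_l$. Since $|U_l|\le1$, monotonicity gives
$$\mathbb EU_kU_l=\mathbb E(U_k-U_k^l)U_l\le2(\alpha_{K'-2}-\alpha_{K'-1}).$$
Thus $\frac1K\sum_{k\le K}U_k$ has second moment at most $C_\eta/K$.

By (19) and Chebyshev's inequality, with probability at least $1-C_\eta/K$ there is a set $S$ of $K_0\ge K/C_\eta$ users with the following property. For each $k\in S$, some $u_k\in\mathcal H$ satisfies
$$u_k(p_k)=1,\qquad u_k(p_l)=0\ \ (l\le K,\ l\ne k),\qquad\|u_k\|_+^2\le C_\eta.\tag{20}$$
We fix such a placement.

**Step 2: reduction to orthogonal channels.** Give input $0$ to the users outside $S$. For $k\in S$, let $g_k=L\xi_k/\sqrt d$. The vectors $\xi_k\in\{\pm1\}^d$ are i.i.d., with independent coordinates and mean $\phi\in[-\frac12,\frac12]^d$.

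Let $H_0$ have columns $h_0(p_k)$, and let $\gamma\ge2K\Lambda_0$, so that $H_0H_0^*\preceq\gamma I$. We generate each channel use from the orthogonal observations $Z_k=\sqrt\gamma\,x_k+\mathbf n_k$ by setting
$$y=\gamma^{-1/2}H_0Z+(I-H_0H_0^*/\gamma)^{1/2}\,\mathbf n',\tag{21}$$
where all the noises are standard and independent. This reproduces the law of the declared antennas.

Let $\Pi$ consist of all values of $Z$ and $y$, the broadcasts, the public randomness and the randomness of the PS. Let $V_k$ consist of the values of $Z_k$, the broadcasts and the public randomness.

Each user has independent randomness and interacts with the system only through $V_k$. The likelihood of $\Pi$ is therefore a product of one function of $(\xi_k,V_k)$ for each $k\in S$ and a factor that does not involve the data. Consequently the $\xi_k$ are independent given $\Pi$, and $\mathbb E[\xi_k|\Pi]=\mathbb E[\xi_k|V_k]$.

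We claim that
$$\Delta_k:=\mathbb E\big|\mathbb E[\xi_k|V_k]-\phi\big|^2\le2\mu^2\qquad(k\in S).\tag{22}$$
Consider a PS with the single undeclared antenna $\sqrt\gamma\,u_k$. By (20), this antenna observes $\sqrt\gamma\,x_k$ in standard noise. The whole array has gain at most $\Lambda_0+C_\eta\gamma$, which is at most $\Lambda$ for the values of $\gamma$ chosen below.

*A PS that may deviate.* Take $\gamma=2K\Lambda_0$. The PS uses its undeclared antenna as $Z_k$, simulates all other users together with their data, and broadcasts according to (21). It thereby obtains $V_k$ with exactly the law above. Privacy gives $I(\xi_k;V_k)\le\mu^2/2$. By Pinsker's inequality and the independence of the coordinates,
$$\Delta_k\le2\sum_{r=1}^dI(\xi_{k,r};V_k)\le2I(\xi_k;V_k)\le\mu^2.$$

*A PS that follows the protocol.* The same calculation bounds the analogue of $\Delta_k$ by $\mu^2$ in the real experiment. That experiment differs from (21) only in that $\mathbf n_k$ is independent of the noise at the declared antennas. Under (21), the mutual information between these two noises is
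$$-\log\big(1-|h_0(p_k)|^2/\gamma\big)\le2\Lambda_0/\gamma$$
per channel use. The two laws of $(\xi_k,V_k)$ are therefore within total variation distance $\sqrt{n\Lambda_0/\gamma}$.

Now $\Delta_k$ is the supremum of $\mathbb E[2(\xi_k-\phi)\cdot\Psi(V_k)-|\Psi(V_k)|^2]$ over maps $\Psi$ into $[-2,2]^d$, and this integrand is bounded in modulus by $Cd$. Hence $\Delta_k\le\mu^2+Cd\sqrt{n\Lambda_0/\gamma}$. Taking $\gamma=C\Lambda_0(K+nd^2/\mu^4)$ with $C$ large proves (22).

**Step 3: the estimation bound.** This step is the standard local lower bound [23], [24], which we include for completeness. The $r$-th coordinate of the score of $\Pi$ with respect to $\phi$ is
$$\sum_{k\in S}\frac{\mathbb E[\xi_{k,r}|\Pi]-\phi_r}{1-\phi_r^2}.$$
The summands are uncorrelated, because the $\xi_k$ are independent both unconditionally and given $\Pi$. By (22), the Fisher information matrix $\mathcal I(\phi)$ has trace at most $4K_0\mu^2$.

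Give $\phi$ the prior density $\prod_r2\cos^2(\pi\phi_r)$, whose Fisher information has trace $4\pi^2d$. The van Trees inequality [25] states that every estimator satisfies
$$\mathbb E|\hat\phi-\phi|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\phi)+4\pi^2d}\ge\frac{d^2}{4K_0\mu^2+4\pi^2d}.$$

Let $\mathcal E$ be the worst-case mean squared error of $K\sqrt d\,\hat g/L$ as an estimate of $\sum_{k\in S}\xi_k$. Dividing this estimate by $K_0$ gives an estimate of $\phi$. By the triangle inequality,
$$\sqrt{\mathcal E}+\sqrt{K_0d}\ge\frac{K_0d}{\sqrt{4K_0\mu^2+4\pi^2d}}.$$
At $\phi=0$, conditional independence and $\mu^2\le d/4$ also give $\mathcal E\ge\sum_{k\in S}(d-\Delta_k)\ge K_0d/2$. Combining the two bounds,
$$\mathcal E\ge\frac{K_0^2d^2}{C(K_0\mu^2+d)}.$$
Multiplying by $L^2/(K^2d)$ and using $K/C_\eta\le K_0\le K$ proves (11). ∎

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

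[2] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," arXiv:2002.05151, 2020.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, 2021.

[4] M. Seif, W.-T. Chang, and R. Tandon, "Privacy amplification for federated learning via user sampling and wireless aggregation," arXiv:2103.01953, 2021.

[5] B. Hasırcıoğlu and D. Gündüz, "Private wireless federated learning with anonymous over-the-air computation," ICASSP, 2021.

[6] H. Liu, J. Yan, and Y.-J. A. Zhang, "Differentially private over-the-air federated learning over MIMO fading channels," arXiv:2306.10982, 2023.

[7] H. Liang, H. Wen, K. Wu, K. B. Letaief, and H. Xing, "Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station," arXiv:2510.23463, 2025.

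[8] D. Nordlund, L. Maßny, A. Wachter-Zeh, E. G. Larsson, and Z. Chen, "Secure over-the-air computation against multiple eavesdroppers using correlated artificial noise," arXiv:2512.01778, 2025.

[9] O. M. Bucci and G. Franceschetti, "On the degrees of freedom of scattered fields," *IEEE Trans. Antennas Propag.*, 1989.

[10] M. Franceschetti, M. D. Migliore, and P. Minero, "The capacity of wireless networks: Information-theoretic and physical limits," *IEEE Trans. Inf. Theory*, 2009.

[11] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," FOCS, 2006.

[12] S. Goel and R. Negi, "Guaranteeing secrecy using artificial noise," *IEEE Trans. Wireless Commun.*, 2008.

[13] G. Chardon, A. Cohen, and L. Daudet, "Sampling and reconstruction of solutions to the Helmholtz equation," arXiv:1301.0237, 2013.

[14] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. Roy. Statist. Soc. B*, 2022.

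[15] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[16] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," FOCS, 2014.

[17] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[18] L. C. Evans, *Partial Differential Equations*, 2nd ed., AMS, 2010.

[19] D. R. Wilhelmsen, "A Markov inequality in several dimensions," *J. Approx. Theory*, 1974.

[20] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed., Springer, 2011.

[21] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electron. Commun. Probab.*, 2010; arXiv:1004.3821.

[22] L. Devroye and T. Wagner, "Distribution-free inequalities for the deleted and holdout error estimates," *IEEE Trans. Inf. Theory*, 1979.

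[23] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," COLT, 2019.

[24] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," ISIT, 2021.

[25] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
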